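\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cL}{{\cal L}}
\newcommand{\cF}{{\cal F}}
\newcommand{\qedbox}{\hfill\framebox[2mm]{}}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}\ }
\begin{document}
\parindent 16pt
\title{\Large\bf Removable zeros of r-distances and the scope of the revised pre-order principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{124mm}
{\bf Abstract.} \ Qiu revised his pre-order principle because a weak
$\tau$-function $p$ may vanish at a pair of different points. We ask whether
such zeros can be removed, in the sense that $p(x,y)+\phi(x)-\phi(y)>0$ for
all $x\ne y$ and some bounded function $\phi$. If they can, the original
principle already applies to the set-valued Ekeland variational principle
perturbed by $p$. We prove a metrization theorem: for every Borel r-distance
on a separable complete metric space, an arbitrarily small Borel $\phi$ makes
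the above expression dominate a metric with a finer topology. On the other
hand, every uncountable complete metric space carries a weak $\tau$-function
and a continuous objective function whose pre-order is covered by the revised
principle but admits no strictly monotone real function. For
$\tau$-functions, and for Borel r-distances, this happens exactly on the
non-separable spaces. For w-distances it never happens.
\end{minipage}
\end{center}

\section*{\large\bf 1. Introduction}

\hspace*{\parindent}The pre-order principle of Qiu [13] produces a minimal
point from a strictly monotone function. In a set-valued Ekeland variational
principle (briefly, EVP) with objective $f$ and perturbation $p(x,y)H$, the
natural choice is $\inf\xi\circ f$, where $\xi$ is a positive linear
functional. This function is strictly monotone if $p(x,y)>0$ for $x\ne y$,
which may fail for the weak $\tau$-functions of Khanh and Quy [11]. For this
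reason Qiu [14] relaxed the strict monotonicity, and obtained an EVP for the
still larger class of r-distances. However, the failure of one function does
not exclude the existence of another. Do the pre-orders generated by weak
$\tau$-functions really lie outside the range of the original principle? Or
can the zeros of $p$ be removed once and for all, independently of $f$?

Earlier comparisons of such principles concern logical deduction. Bao and
Khanh [1] derived several generalized EVPs from the classical one. Turinici
[18] treated generalized distances by the Br\'ezis--Browder principle [2].
Hamel and Z\u{a}linescu [6, Remark 3.1] deduced both of Qiu's principles from
a version of the Br\'ezis--Browder principle. These arguments give minimal
points, but they do not decide whether the given pre-order carries a strictly
monotone real function. In utility theory such functions are called
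Richter--Peleg utilities, and they are usually obtained from order
separability or semicontinuity (see [4, 5, 15]). Neither is assumed for a
weak $\tau$-function.

In this paper we answer both questions. Section 2 gives a criterion for
removability. Section 3 contains the main result: on a Polish space, the
Borel functions satisfying the triangle and Cauchy axioms of an r-distance
(for some separable Borel metric) are exactly those which satisfy the
triangle inequality and dominate a separable Borel metric after addition of a
bounded Borel term $\phi(x)-\phi(y)$. No continuity is required. In Section 4
we show that the revision is nevertheless indispensable, even for a
continuous real objective on $[0,1]$. We then determine, for each class of
distances, the complete metric spaces on which it is needed.

\section*{\large\bf 2. Removable zeros}

\hspace*{\parindent}A pre-order on a set $X$ is a transitive relation
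$\preceq$, and $S(x):=\{y\in X:\,y\preceq x\}$. Let $S(x_0)\ne\emptyset$, and
let $\eta:X\to\mathbb R\cup\{\pm\infty\}$ be monotone, i.e.,
$\eta(y)\le\eta(x)$ for $y\preceq x$. Consider the following conditions.

(A) \ $\inf\eta(S(x_0))$ is finite.

(B$_0$) \ If $x\in S(x_0)$, $\eta(x)$ is finite and
$y\in S(x)\setminus\{x\}$, then $\eta(y)<\eta(x)$.

(B) \ If $x\in S(x_0)$, $\eta(x)$ is finite and $z_1,z_2$ are different
points of $S(x)$, then $\min\{\eta(z_1),\eta(z_2)\}<\eta(x)$.

(C) \ If $x_n\in S(x_{n-1})$ for all $n\ge1$ and
$\eta(x_n)-\inf\eta(S(x_{n-1}))\to0$, then $\bigcap_nS(x_n)\ne\emptyset$.

The {\it original principle} [13, Theorem 2.1] states that (A), (B$_0$) and
(C) give a point $\hat x\in S(x_0)$ with $S(\hat x)\subset\{\hat x\}$. The
{\it revised principle} [14, Theorem 2.1] has (B) in place of (B$_0$).

A {\it strict scalarization} of a pre-order set is a real function $\theta$
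such that $\theta(y)<\theta(x)$ whenever $y\preceq x$ and $y\ne x$. To apply
the original principle with a function which is finite on $S(x_0)$, one needs
a strict scalarization of $S(x_0)$. We consider only such applications.
Indeed, once $\hat x$ is known, the function equal to $0$ at $\hat x$ and to
$+\infty$ elsewhere satisfies (A) and (B$_0$) for a trivial reason.

\head{Definition 2.1.} (see [8, 11, 12, 14]) \ Let $(X,d)$ be a metric space
and $p:X\times X\to[0,+\infty]$. A sequence $(y_n)$ is {\it $p$-Cauchy} if
$\sup_{m>n}p(y_n,y_m)\to0$. We use the following conditions:

(q1) \ $p(x,z)\le p(x,y)+p(y,z)$ for all $x,y,z$;

(q2$''$) \ every $p$-Cauchy sequence is a Cauchy sequence;

(q3) \ $p(z,x)=p(z,y)=0$ implies $x=y$;

($\tau$2) \ $p(x,\cdot)$ is lower semicontinuous for every $x$;

($\tau$3) \ if $(y_n)$ is $p$-Cauchy and $p(y_n,z_n)\to0$, then
$d(y_n,z_n)\to0$;

(w) \ for each $\epsilon>0$ there is $\delta>0$ such that $p(z,x)\le\delta$
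and $p(z,y)\le\delta$ imply $d(x,y)\le\epsilon$.

We call $p$ an {\it r-distance} if (q1), (q2$''$) and (q3) hold; this also
makes sense on a separated uniform space. A finite-valued $p$ is a {\it weak
$\tau$-function} if (q1), (q3) and ($\tau$3) hold, a {\it $\tau$-function} if
($\tau$2) holds as well, and a {\it w-distance} if (q1), ($\tau$2) and (w)
hold.

\bigskip
It is known (see [12, 14]) that
$$\text{w-distance}\ \Rightarrow\ \tau\text{-function}\ \Rightarrow\
\text{weak }\tau\text{-function}\ \Rightarrow\ \text{r-distance}.$$

\head{Definition 2.2.} Let $X$ be a nonempty set and let
$p:X\times X\to[0,+\infty]$ satisfy (q1). A {\it zero pair} is a pair $(x,y)$
with $x\ne y$ and $p(x,y)=0$. For $\phi:X\to\mathbb R$ put
$$p_\phi(x,y):=p(x,y)+\phi(x)-\phi(y).$$
We say that $p$ has {\it removable zeros} if there is a bounded $\phi$ such
that $p_\phi(x,y)>0$ for all $x\ne y$.

\bigskip
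Put $\bar p(x,y):=p(x,y)$ for $x\ne y$, and $\bar p(x,x):=0$. Then $\bar p$
also satisfies (q1). Let $\cL$ be the set of all $\psi:X\to[0,1]$ such that
$$\psi(x)\le\psi(y)+\bar p(x,y),\quad\forall x,y\in X.$$
The supremum of a nonempty subfamily of $\cL$ belongs to $\cL$. For
$C\subset X$ and $v:X\to[0,1]$ define
$$T_Cv(x):=\min\Big\{1,\ \inf_{y\in C}\big(\bar p(x,y)+v(y)\big)\Big\},$$
where $\inf\emptyset=+\infty$. From (q1) and $\bar p(x,x)=0$ we get
$$T_Cv\in\cL,\qquad T_Cv\le v\ \text{ on }C.\eqno{(2.1)}$$

The weighted sums in the next lemma are a standard device of utility theory
(see [5, 15]).

\head{Lemma 2.1.} {\sl Let $(\psi_n)_{n\ge1}\subset\cL$ and $0<\epsilon<1/2$.
Put
$$\phi(x):=\epsilon\sum_n2^{-n}(1-\psi_n(x)),\qquad
\rho(x,y):=\epsilon\sum_n2^{-n}|\psi_n(x)-\psi_n(y)|.$$
Then $0\le\phi\le\epsilon$, $\rho$ is a pseudometric, and
$\rho+(1-2\epsilon)p\le p_\phi$.}

\head{Proof.} For $t=\psi_n(x)-\psi_n(y)$ we have $t\le p(x,y)$, so
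$|t|=2\max\{t,0\}-t\le2p(x,y)-t$. Multiplying by $\epsilon2^{-n}$ and summing
gives $\rho(x,y)\le2\epsilon p(x,y)+\phi(x)-\phi(y)$. The other assertions
are clear.\qedbox

\head{Theorem 2.1.} {\sl Let $p:X\times X\to[0,+\infty]$ satisfy {\rm (q1)}.
The following are equivalent:

{\rm (i)} \ $p$ has removable zeros.

{\rm (ii)} \ The set $X\times[0,1]$, pre-ordered by $(y,s)\preceq(x,t)$ iff
$s+\bar p(x,y)\le t$, has a strict scalarization.

{\rm (iii)} \ The zero pairs are covered by countably many rectangles
$A_n\times B_n$ such that $\inf\{\bar p(b,a):\,a\in A_n,\ b\in B_n\}>0$ for
each $n$.}

\head{Proof.} (i)$\Rightarrow$(ii). Take $\theta(x,t):=t+\phi(x)$.

(ii)$\Rightarrow$(iii). Composing with an increasing homeomorphism, we may
assume that the strict scalarization $\theta$ has values in $(0,1)$. Each
$\theta(x,\cdot)$ is increasing, so we may define
$\psi(x):=1-\int_0^1\theta(x,t)\,dt$. If $c:=\bar p(x,y)<1$, then
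$$\int_0^1\theta(y,s)\,ds\le\int_0^{1-c}\theta(x,s+c)\,ds+c
\le\int_0^1\theta(x,t)\,dt+c.$$
Hence $\psi\in\cL$. If $(x,y)$ is a zero pair, then $\theta(y,t)<\theta(x,t)$
for all $t$, and so $\psi(x)<\psi(y)$. Thus the rectangles
$\{\psi\le r\}\times\{\psi\ge r'\}$, with $r<r'$ rational, cover the zero
pairs. For $(a,b)$ in such a rectangle, $\bar p(b,a)\ge r'-r$.

(iii)$\Rightarrow$(i). The function $\psi_n:=T_{A_n}0$ vanishes on $A_n$ and
is positive on $B_n$. In Lemma 2.1 we therefore have $\rho>0$ at every zero
pair. Hence $p_\phi(x,y)>0$ for all $x\ne y$.\qedbox

\head{Corollary 2.1.} {\sl An r-distance $p$ on a metric space $(X,d)$ has
removable zeros in each of the following cases:

{\rm (a)} \ $X$ is countable;

{\rm (b)} \ $X$ is separable and $p$ satisfies {\rm ($\tau$2)};

{\rm (c)} \ $p$ is a w-distance.}

\head{Proof.} If $(x,y)$ is a zero pair, then $p(y,x)>0$, since otherwise
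$x,y,x,y,\dots$ would be $p$-Cauchy. We verify condition (iii) of
Theorem 2.1.

(a) Use the rectangles $\{x\}\times\{y\}$, where $(x,y)$ is a zero pair.

(b) Let $(U_k)$ be a countable base, and use the rectangles
$$U_k\times\{y:\ \bar p(y,a)\ge1/m\ \text{ for all }a\in U_k\}.$$
Given a zero pair $(x,y)$, choose $m$ with $p(y,x)>1/m$. The set
$\{a\ne y:\,p(y,a)>1/m\}$ is open, so it contains some $U_k$ with
$x\in U_k$. The corresponding rectangle contains $(x,y)$.

(c) Let $A_n$ and $B_n$ be the first and second projections of the set of
zero pairs $(x,y)$ with $d(x,y)>1/n$. Take $\delta$ from (w) for
$\epsilon=1/n$. Suppose that $a\in A_n$, $b\in B_n$ and
$\bar p(b,a)\le\delta$. There are $x,y$ with $p(x,b)=0$, $p(a,y)=0$ and
$d(a,y)>1/n$. Then $p(x,a)\le\delta$ and $p(x,y)\le\delta$, which contradicts
(w).\qedbox

\section*{\large\bf 3. A metrization theorem for r-distances}

\hspace*{\parindent}We recall that analytic sets in Polish spaces include the
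Borel sets and are stable under countable unions, countable intersections and
projections. Their complements are called coanalytic. We need three classical
results.

(S1) (Lusin; [9, Theorem 14.7]) \ If $E_1,E_2$ are disjoint analytic sets,
then some Borel set contains $E_1$ and misses $E_2$.

(S2) (Novikov; [9, Theorem 28.5]) \ If a Borel set $E$ is covered by
countably many coanalytic sets $C_n$, then it is covered by Borel sets
$E_n\subset C_n$. (Apply the cited theorem to $E$ and the complements of the
$C_n$, which have empty intersection.)

(S3) (Boundedness theorem; [9, Theorem 31.1]) \ Let $\prec$ be an analytic
relation on a Polish space with no infinite descending sequence. Then the
ranks ${\rm rk}(z):=\sup\{{\rm rk}(z')+1:\,z'\prec z\}$ are all smaller than
some countable ordinal.

A function $v$ is {\it lower semianalytic} (briefly, l.s.a.) if $\{v<t\}$ is
analytic for each real $t$. Borel functions are l.s.a. So are countable
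suprema of l.s.a.\ functions, because
$\{\sup_nv_n<t\}=\bigcup_{r\in\mathbb Q,\,r<t}\bigcap_n\{v_n<r\}$.

Throughout this section, $X$ is a Polish space and
$p:X\times X\to[0,+\infty]$ is an l.s.a.\ function satisfying (q1). Then
$\bar p$ is l.s.a. If $C$ is Borel and $v:X\to[0,1]$ is l.s.a., then $T_Cv$
is l.s.a. Indeed, for $t\le1$ the set $\{T_Cv<t\}$ is the projection of the
analytic set $\{(x,y):\,y\in C,\ \bar p(x,y)+v(y)<t\}$.

The first lemma adapts the repeated separation argument used for Borel
orderings (cf.\ [7]).

\head{Lemma 3.1.} {\sl Let $v\in\cL$ be l.s.a., and let $u:X\to[0,1]$ be a
Borel function with $u\le v$. Then there is a Borel function $\psi\in\cL$
with $u\le\psi\le v$.}

\head{Proof.} Put $u_0:=u$. Given a Borel function $u_n$ with
$0\le u_n\le v$, define
$$w_n(y):=\sup_{x\in X}\big(u_n(x)-\bar p(x,y)\big).$$
Then $u_n\le w_n\le v$, since $\bar p(y,y)=0$ and $v\in\cL$. The set
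$\{w_n>r\}$ is analytic, being a projection of
$\{(x,y):\,\bar p(x,y)+r<u_n(x)\}$. By (S1), for each rational $r\in[0,1]$
there is a Borel set $E_r$ with
$$\{w_n>r\}\subset E_r\subset\{v\ge r\}.$$
The Borel function $u_{n+1}:=\sup_r r{\bf 1}_{E_r}$ satisfies
$w_n\le u_{n+1}\le v$. Thus $(u_n)$ is increasing, and
$u_n(x)\le u_{n+1}(y)+\bar p(x,y)$ for all $x,y$. The function
$\psi:=\sup_nu_n$ has the required properties.\qedbox

\bigskip
The next lemma is the main step. Its proof counts alternations between two
sets by ordinals, in the spirit of the ranks in [10]. For a family $\cF$ of
functions on $X$, the {\it $\cF$-topology} is the weakest topology in which
all members of $\cF$ are continuous.

\head{Lemma 3.2.} {\sl Let $C_0,C_1\subset X$ be disjoint Borel sets such
that no $p$-Cauchy sequence has its terms alternately in $C_0$ and $C_1$.
Then there is a countable family $\cF\subset\cL$ of Borel functions such that
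$C_0$ and $C_1$ have disjoint closures in the $\cF$-topology of $X$.}

\head{Proof.} For countable ordinals define
$$v_0:=0,\qquad v_{\beta+1}:=\max\{T_{C_0}v_\beta,\,T_{C_1}v_\beta\},\qquad
v_\lambda:=\sup_{\beta<\lambda}v_\beta\quad(\lambda\text{ a limit}).$$
By induction, each $v_\beta$ is an l.s.a.\ member of $\cL$.

\medskip
{\it Step 1. There is a countable ordinal $\gamma$ with $v_\gamma\equiv1$.}

On the Polish space $X\times(0,1]\times\{0,1\}$ define an analytic relation
by
$$(y,s,j)\prec(x,t,i)\quad\Longleftrightarrow\quad
j=1-i,\ \ y\in C_j,\ \ s+\bar p(x,y)<t.$$
Suppose that $(x_n,t_n,i_n)_{n\ge0}$ is a descending sequence. For $n\ge1$
the points $x_n$ lie alternately in $C_0$ and $C_1$. In particular
$x_n\ne x_{n+1}$, so $p(x_n,x_{n+1})<t_n-t_{n+1}$. By (q1),
$p(x_n,x_m)<t_n-t_m$ for $m>n\ge1$. Since $(t_n)$ converges,
$(x_n)_{n\ge1}$ is $p$-Cauchy, contrary to the assumption. By (S3), all ranks
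are therefore smaller than some countable ordinal $\gamma$.

We show by induction on $\beta$ that
$$v_\beta(x)<t\le1\quad\Longrightarrow\quad{\rm rk}(x,t,i)\ge\beta
\quad(i=0,1).\eqno{(3.1)}$$
This is immediate for $\beta=0$ and at limit ordinals. Let
$v_{\beta+1}(x)<t\le1$, and put $j=1-i$. Since $T_{C_j}v_\beta(x)<t\le1$,
there is $y\in C_j$ with $\bar p(x,y)+v_\beta(y)<t$. Choose $s$ with
$v_\beta(y)<s<t-\bar p(x,y)$. Then $(y,s,j)\prec(x,t,i)$ and
${\rm rk}(y,s,j)\ge\beta$. Hence ${\rm rk}(x,t,i)\ge\beta+1$, and (3.1)
follows. Taking $\beta=\gamma$ and $t=1$, we see that $v_\gamma(x)<1$ is
impossible.

\medskip
For a countable family $\cF\subset\cL$ of Borel functions, let $K(\cF)$ be
the intersection of the $\cF$-closures of $C_0$ and $C_1$. Call $E\subset X$
{\it small} if $E\cap K(\cF)=\emptyset$ for some such $\cF$. Enlarging $\cF$
shrinks $K(\cF)$, so subsets and countable unions of small sets are small.

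\medskip
{\it Step 2. For each countable $\beta$, every Borel set
$E\subset\{v_\beta>0\}$ is small.}

For $\beta=0$ the set $E$ is empty. If $\lambda$ is a limit ordinal, then
$\{v_\lambda>0\}$ is the union of the countably many coanalytic sets
$\{v_\beta\ge1/m\}$, where $\beta<\lambda$ and $m\ge1$. So the assertion for
$\lambda$ follows from (S2) and the induction hypothesis.

Now let $E\subset\{v_{\beta+1}>0\}$ be Borel. It is covered by the coanalytic
sets $\{T_{C_j}v_\beta\ge1/m\}$, where $j=0,1$ and $m\ge1$. By (S2) we may
assume that it is contained in one of them. Lemma 3.1 gives a Borel function
$\psi\in\cL$ with
$$\tfrac1m{\bf 1}_E\le\psi\le T_{C_j}v_\beta.$$
By (2.1), $\psi{\bf 1}_{C_j}\le v_\beta$. A second application of Lemma 3.1
gives a Borel function $\chi\in\cL$ with
$$\psi{\bf 1}_{C_j}\le\chi\le v_\beta.$$
The Borel set $\{\chi>0\}$ is contained in $\{v_\beta>0\}$. By the induction
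hypothesis it misses some $K(\cF')$. Put $\cF:=\cF'\cup\{\psi,\chi\}$ and let
$z\in K(\cF)$. Then $\chi(z)=0$. Moreover, the $\cF$-closed set
$\{\psi\le\chi\}$ contains $C_j$, hence it contains $z$. Thus $\psi(z)=0$,
and $z\notin E$. So $E$ is small.

\medskip
By Steps 1 and 2, $X$ itself is small. This is the assertion of the
lemma.\qedbox

\bigskip
A metric on $X$ is called a {\it separable Borel metric} if it is a Borel
function on $X\times X$ and its topology is separable.

\head{Theorem 3.1.} {\sl Let $X$ be a Polish space, and let
$p:X\times X\to[0,+\infty]$ be l.s.a.\ (for example, Borel) and satisfy
{\rm (q1)}. The following are equivalent:

{\rm (i)} \ There is a separable Borel metric $e$ such that every $p$-Cauchy
sequence is $e$-Cauchy.

{\rm (ii)} \ There are a separable Borel metric $\rho$ and a bounded Borel
function $\phi$ such that
$$\rho(x,y)\le p(x,y)+\phi(x)-\phi(y),\quad\forall x,y\in X.$$

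Moreover, given $e$ as in {\rm (i)} and $0<\epsilon<1/2$, one can choose
$\rho$ and $\phi$ so that

{\rm (a)} \ $0\le\phi\le\epsilon$ and $\rho+(1-2\epsilon)p\le p_\phi$;

{\rm (b)} \ the topology of $\rho$ is finer than that of $e$.}

\head{Proof.} (ii)$\Rightarrow$(i). Let $(x_n)$ be $p$-Cauchy. Since
$\phi(x_m)\le\phi(x_n)+p(x_n,x_m)$, we have
$\limsup_m\phi(x_m)\le\liminf_n\phi(x_n)$. Hence $(\phi(x_n))$ converges, and
$\sup_{m>n}\rho(x_n,x_m)\to0$. So (i) holds with $e=\rho$.

(i)$\Rightarrow$(ii). Let $\{a_k\}$ be a countable $e$-dense set, and put
$$A_{k,m}:=\{x:\,e(x,a_k)<1/m\},\qquad B_{k,m}:=\{x:\,e(x,a_k)\ge2/m\}.$$
These are disjoint Borel sets, and a sequence alternating between them is not
$e$-Cauchy. Apply Lemma 3.2 to each pair $(A_{k,m},B_{k,m})$. List all the
resulting functions, together with the zero function, in one sequence
$(\psi_n)$, with repetitions if necessary. Define $\phi$ and $\rho$ by Lemma
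2.1. Both are Borel, and (a) holds. The pseudometric $\rho$ generates the
$\{\psi_n\}$-topology, which has a countable base.

Given $x\in X$ and $m\ge1$, choose $k$ with $x\in A_{k,m}$. Then $x$ is not
in the $\rho$-closure of $B_{k,m}$. Hence $X\setminus B_{k,m}$ is a
$\rho$-neighborhood of $x$, and it is contained in $\{y:\,e(x,y)<3/m\}$. This
proves (b). In particular, $\rho$ is a metric.\qedbox

\bigskip
Taking for $e$ the given metric, we obtain the following.

\head{Corollary 3.1.} {\sl Every l.s.a.\ r-distance on a separable complete
metric space has removable zeros, and $\phi$ may be chosen Borel and
arbitrarily small. In particular, this holds for every Borel weak
$\tau$-function on such a space.}

\bigskip
Pre-orders in which all decreasing sequences are Cauchy are the setting of
the Dancs--Heged\H{u}s--Medvegyev theorem [3] and of its extensions in [6].
The basic example is the order in the classical EVP. On a separable complete
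metric space, every analytic example is contained in an order of that form.

\head{Corollary 3.2.} {\sl Let $\preceq$ be an analytic pre-order on a
separable complete metric space $(X,d)$, and suppose that every sequence with
$x_{n+1}\preceq x_n$ for all $n$ is Cauchy. Then there are a bounded Borel
function $\phi$ and a separable Borel metric $\rho$, with topology finer than
that of $d$, such that
$$y\preceq x\quad\Longrightarrow\quad\phi(y)+\rho(x,y)\le\phi(x).$$
In particular, $\preceq$ has a Borel strict scalarization.}

\head{Proof.} Put $p(x,y):=0$ if $y\preceq x$, and $p(x,y):=+\infty$
otherwise. Then $p$ is l.s.a.\ and satisfies (q1), and every $p$-Cauchy
sequence is eventually decreasing. Apply Theorem 3.1 with $e=d$.\qedbox

\head{Remark 3.1.} In Theorem 3.1 one cannot require both (b) and the
completeness of $\rho$. Let $X=\mathbb N$, let $e$ be the discrete metric,
and put $p(n,m):=2^{-m}-2^{-n}$ for $m\le n$ and $p(n,m):=1$ for $m>n$. Then
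(q1) holds, and $p$-Cauchy sequences are eventually constant. If
$\rho\le p_\phi$ with $\phi$ bounded, then $\sum_n\rho(n+1,n)<+\infty$. Thus
$1,2,3,\dots$ is $\rho$-Cauchy, but it has no limit in the discrete topology.

\section*{\large\bf 4. Set-valued EVPs which need the revised principle}

\hspace*{\parindent}We first recall the setting of [14, Theorem 4.1]. Let $X$
be a sequentially complete separated uniform space and $p$ a finite-valued
r-distance on $X$. Let $Y$ be a locally convex space, $D\subset Y$ a convex
cone, $H\subset D\setminus\{0\}$ a nonempty convex set, and
$f:X\to2^Y\setminus\{\emptyset\}$. Then
$$y\preceq x\quad\Longleftrightarrow\quad f(x)\subset f(y)+p(x,y)H+D
\eqno{(4.1)}$$
defines a pre-order. A set $S(x)$ is {\it dynamically closed} if it contains
the limit of every convergent sequence $(x_n)\subset S(x)$ with
$S(x_{n+1})\subset S(x_n)$ for all $n$.

\head{Definition 4.1.} The data $(Y,D,H,f,x_0)$, where $x_0\in X$, are {\it
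admissible} for $p$ if the following conditions hold:

(H1) \ $S(x_0)\ne\emptyset$, and $S(x)$ is dynamically closed for each
$x\in S(x_0)$;

(H2) \ there is $\xi\in Y^*$, nonnegative on $D$, such that
$\alpha:=\inf\xi(H)>0$ and $\xi$ is lower bounded on $f(S(x_0))$.

We say that $p$ {\it needs the revision} if, for some admissible data,
$S(x_0)$ has no strict scalarization.

\bigskip
For all admissible data, $\eta(x):=\inf\xi(f(x))$ is finite on $S(x_0)$ and
satisfies (A), (B) and (C); this is the proof of [14, Theorem 4.1]. So if $p$
needs the revision, it generates a pre-order to which the revised principle
applies with a finite function, while the original one does not.

\head{Theorem 4.1.} {\sl Let $\phi$ be bounded with $p_\phi(x,y)>0$ for all
$x\ne y$. Then, for all admissible data, the monotone function
$$\theta(x):=\inf\xi(f(x))+\alpha\phi(x)$$
is finite on $S(x_0)$ and satisfies {\rm (A)}, {\rm (B$_0$)} and {\rm (C)}.
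In particular, $p$ does not need the revision, and the original principle
gives $\hat x\in X$ such that

{\rm (a)} \ $f(x_0)\subset f(\hat x)+p(x_0,\hat x)H+D$;

{\rm (b)} \ $f(\hat x)\not\subset f(x)+p(\hat x,x)H+D$ for all $x\ne\hat x$.}

\head{Proof.} Applying $\xi$ to (4.1), we find that $y\preceq x$ implies
$$\eta(y)+\alpha p(x,y)\le\eta(x),\qquad\text{and hence}\qquad
\theta(y)+\alpha p_\phi(x,y)\le\theta(x).$$
So $\theta$ is monotone and satisfies (B$_0$). By (H2), $\theta$ is finite
and lower bounded on $S(x_0)$, which gives (A).

Let $x_n\in S(x_{n-1})$ for all $n\ge1$. The sequence $(\eta(x_n))$ is
decreasing and lower bounded, and
$\alpha p(x_n,x_m)\le\eta(x_n)-\eta(x_m)$ for $m>n$. Thus $(x_n)$ is
$p$-Cauchy, so it converges to some $u$. By (H1), $u\in S(x_n)$ for all $n$.
This proves (C).\qedbox

\bigskip
The existence of $\hat x$ is of course already contained in [14]. The point
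of Theorem 4.1 is the function $\theta$, whose correction $\phi$ depends only
on $p$. No measurability of $f$ is required, even when $\phi$ comes from
Corollary 3.1.

For the opposite direction we use two classical orders, due to Sierpi\'nski
[16] and to Kurepa (see [17]). We include the short proofs of the properties
we need.

\head{Lemma 4.1.} {\sl Let $(W,\lhd,g)$ be either of the following.

{\rm (S)} \ $W\subset[\frac14,\frac12]$ has cardinality $\aleph_1$ and
carries a well-ordering $<^*$; $v\lhd w$ means that $v<w$ and $v<^*w$; and
$g(w):=w$.

{\rm (K)} \ $W$ is the set of well-ordered subsets of
$\mathbb Q=\{q_1,q_2,\dots\}$; $v\lhd w$ means that $v$ is a proper initial
segment of $w$; and $g(w):=\frac14+\frac14\sum_{q_n\in w}2^{-n}$.

Then $\lhd$ is a strict partial order with no infinite descending sequence,
and $g:W\to[\frac14,\frac12]$ is strictly increasing. However, there is no
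strictly increasing map $h:W\to\mathbb Q$.}

\head{Proof.} Only the last assertion needs a proof. Suppose that $h$ exists.

In case (S), the orders $<$ and $<^*$ are opposite on each fibre of $h$. So
each fibre is a set of reals well-ordered by $>$, and is countable. Then $W$
is countable, a contradiction.

In case (K), define $r_\beta:=h(w_\beta)$ for $\beta<\omega_1$, where
$w_\beta:=\{r_{\beta'}:\,\beta'<\beta\}$. Suppose inductively that
$(r_{\beta'})_{\beta'<\beta}$ is strictly increasing. Then $w_\beta\in W$ and
$w_{\beta'}\lhd w_\beta$ for $\beta'<\beta$, so $r_{\beta'}<r_\beta$. We
obtain uncountably many different rationals, a contradiction.\qedbox

\bigskip
We now split each point of $W$ so that a strict scalarization would give a
rational-valued increasing map, a device familiar from the theory of trees
(cf.\ [17]). The splitting is arranged to satisfy the axioms of a weak
$\tau$-function.

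\head{Theorem 4.2.} {\sl Let $(X,d)$ be an uncountable complete metric space.
There exist a weak $\tau$-function $p:X\times X\to[0,2]$, a continuous
function $f:X\to[0,1]$ and $x_0\in X$ such that the data
$(\mathbb R,[0,+\infty),\{1\},f,x_0)$ are admissible and $S(x_0)$ has no
strict scalarization. Moreover:

{\rm (a)} \ if $X$ is not separable, $p$ may be chosen lower semicontinuous
on $X\times X$, and is then a Borel $\tau$-function;

{\rm (b)} \ if $X$ is separable, $p$ may be chosen so that all the sets
$\{p<t\}$ are coanalytic.}

\head{Proof.} {\it Step 1. Placing $W$ in $X$.} \ We choose $(W,\lhd,g)$ from
Lemma 4.1, a set of pairwise different points
$$M=\{x_0\}\cup\{w^0,w^1,w^2:\,w\in W\}\subset X,$$
and a continuous function $f:X\to[0,1]$ such that
$$f(x_0)=1,\qquad f(w^0)=0,\qquad f(w^1)=f(w^2)=g(w).\eqno{(4.2)}$$

If $X$ is not separable, use (S). For some $\delta>0$ there is a set
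$M\subset X$ of cardinality $\aleph_1$ whose points are at mutual distances
at least $\delta$. Label its points as above. As $M$ is closed and discrete,
(4.2) extends continuously to $X$ by Tietze's theorem.

If $X$ is separable, use (K). Being uncountable and Polish, $X$ contains a
Cantor set, which we identify with $2^{\mathbb Q}\times\{0,1,2,3\}$. Put
$w^i:=(w,i)$ and $x_0:=(\emptyset,3)$. The formula for $g$ defines a
continuous function on all of $2^{\mathbb Q}$. Let $f$ be $0,g,g,1$ on the
four copies of $2^{\mathbb Q}$, respectively, and extend it by Tietze's
theorem.

\medskip
{\it Step 2. The function $p$.} \ Define
\begin{align*}
L(w^0)&:=\{w^0\},\\
L(w^1)&:=\{w^0\}\cup\{v^0,v^1,v^2:\,v\lhd w\},\\
L(w^2)&:=L(w^1)\cup\{w^1\},\\
L(x_0)&:=M\setminus\{x_0\},
\end{align*}
and $L(x):=\emptyset$ for $x\notin M$. If $y\in L(x)$, then
$L(y)\subset L(x)$ and $f(y)\le f(x)$. Put
$$p(x,y):=\begin{cases}f(x)-f(y)&\text{if }y\in L(x),\\
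2&\text{otherwise.}\end{cases}\eqno{(4.3)}$$
If $y\in L(x)$ and $z\in L(y)$, then (q1) holds with equality. Otherwise its
right side is at least $2$, so it holds as well. The function $p$ vanishes
exactly at the pairs $(w^0,w^0)$ and $(w^2,w^1)$, which gives (q3). Since
$0\le f\le1$, we have $f(y)+p(x,y)\le f(x)$ iff $y\in L(x)$. Thus $S(x)=L(x)$
for the pre-order (4.1).

Let $x_n=w_n^{i_n}$ be a sequence in $S(x_0)$ with
$S(x_{n+1})\subset S(x_n)$ for all $n$. Then
$w_{n+1}^0\in S(x_{n+1})\subset S(x_n)$, so $w_{n+1}=w_n$ or
$w_{n+1}\lhd w_n$. Hence $(w_n)$ is eventually constant, and $(x_n)$ takes
only finitely many values. If it converges, its limit is one of its terms.
This proves (H1), and (H2) holds with $\xi$ the identity.

Let $(y_n)$ be $p$-Cauchy. After discarding finitely many terms, we have
$y_n\in S(x_0)$ and $y_m\in S(y_n)$ for all $m>n$. By the preceding
paragraph, some value $y$ is repeated. Then $y\in S(y)$, so $y=w^0$ for some
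$w$, and all later terms equal $w^0$. As $p(w^0,z)=2$ for $z\ne w^0$,
condition ($\tau$3) follows. Thus $p$ is a weak $\tau$-function.

\medskip
{\it Step 3. There is no strict scalarization.} \ Suppose that $\theta$ is a
strict scalarization of $S(x_0)$. Since $w^1\in S(w^2)$, we can choose
$h(w)\in\mathbb Q$ with $\theta(w^1)<h(w)<\theta(w^2)$. If $v\lhd w$, then
$v^2\in S(w^1)$, and so
$$h(v)<\theta(v^2)<\theta(w^1)<h(w).$$
This contradicts Lemma 4.1.

\medskip
{\it Step 4. Regularity of $p$.} \ In case (a), for $t<2$ the set
$\{p\le t\}$ is contained in the closed discrete set $M\times M$, so it is
closed. Hence $p$ is lower semicontinuous.

In case (b), the set of $w\in2^{\mathbb Q}$ containing a strictly decreasing
sequence is analytic. So $W$ and $M$ are coanalytic. Being a proper initial
segment is a Borel relation on $2^{\mathbb Q}$. Therefore
$R:=\{(x,y):\,y\in L(x)\}$ is the intersection of $M\times M$ with a Borel
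set. For $t\le2$ the set $\{p<t\}=R\cap\{(x,y):\,f(x)-f(y)<t\}$ is
coanalytic, and for $t>2$ it is all of $X\times X$.\qedbox

\head{Remark 4.1.} By Theorem 4.1, the functions $p$ just constructed do not
have removable zeros. So the hypotheses of Corollary 3.1 cannot be relaxed in
any of three directions. By (a), separability cannot be dropped. By (b),
``analytic'' cannot be replaced by ``coanalytic'', even on $[0,1]$; the same
example shows this for Corollary 3.2. Finally, in case (b) the restriction of
$p$ to the separable metric space $M$ is Borel. Its zeros are not removable,
since otherwise $f+\phi$ would be a strict scalarization of $S(x_0)$. So
completeness cannot be dropped either.

\bigskip
We can now say exactly where the revised principle is needed.

\head{Theorem 4.3.} {\sl Let $X$ be a complete metric space.

{\rm (a)} \ No w-distance on $X$ needs the revision.

{\rm (b)} \ Some $\tau$-function on $X$ needs the revision iff $X$ is not
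separable.

{\rm (c)} \ Some Borel weak $\tau$-function on $X$ needs the revision iff $X$
is not separable.

{\rm (d)} \ Some weak $\tau$-function on $X$ needs the revision iff $X$ is
uncountable.

Statements {\rm (c)} and {\rm (d)} also hold for finite-valued r-distances in
place of weak $\tau$-functions. All the statements remain true if ``needs the
revision'' is replaced by ``does not have removable zeros''.}

\head{Proof.} By Corollaries 2.1 and 3.1, the zeros are removable for
w-distances, for $\tau$-functions and Borel r-distances on separable $X$, and
for all r-distances on countable $X$. By Theorem 4.1, the revision is not
needed in these cases. In the remaining cases, Theorem 4.2 gives a function
of the required class which needs the revision. By Theorem 4.1 its zeros are
not removable.\qedbox

\bigskip
Qiu's r-distances are defined on uniform spaces. We end by showing that
Corollary 2.1(b) does not extend to that setting, even for compact spaces.
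The obstruction is now the classical lexicographic one of Debreu [4].

\head{Example 4.1.} Let $X=[0,1]\times\{0,1\}$ carry the lexicographic order
and the order topology. This is a compact, separable, first countable
Hausdorff space, and we give it its unique uniformity. Put
$$f(s,i):=s,\qquad L(s,i):=\{y\in X:\,y\le(s,0)\},\qquad x_0:=(1,1),$$
and define $p$ by (4.3). As before, (q1) holds and $S(x)=L(x)$. The only zero
of $p((s,i),\cdot)$ is $(s,0)$, so (q3) holds. A $p$-Cauchy sequence is
eventually nonincreasing, hence convergent. Thus $p$ is an r-distance.

Since $f$ is continuous and each $L(x)$ is closed, $p$ satisfies ($\tau$2)
and the data $(\mathbb R,[0,+\infty),\{1\},f,x_0)$ are admissible. A strict
scalarization $\theta$ of $S(x_0)$ would give uncountably many disjoint
nonempty open intervals $(\theta(s,0),\theta(s,1))$, $0\le s<1$, which is
impossible. Hence $p$ needs the revision.

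\bigskip\bigskip
\noindent{\bf References}
\begin{description}
\small

\item{[1]} T. Q. Bao, P. Q. Khanh, Are several recent generalizations of
Ekeland's variational principle more general than the original principle?,
Acta Math. Vietnam., 28 (2003), 345-350.

\item{[2]} H. Br\'ezis, F. E. Browder, A general principle on ordered sets in
nonlinear functional analysis, Adv. Math., 21 (1976), 355-364.

\item{[3]} S. Dancs, M. Heged\H{u}s, P. Medvegyev, A general ordering and
fixed-point principle in complete metric space, Acta Sci. Math. (Szeged), 46
(1983), 381-388.

\item{[4]} G. Debreu, Representation of a preference ordering by a numerical
function, in: Decision Processes, Wiley, New York, 1954, 159-165.

\item{[5]} P. Hack, D. A. Braun, S. Gottwald, Representing preorders with
injective monotones, Theory Decis., 93 (2022), 663-690.

\item{[6]} A. H. Hamel, C. Z\u{a}linescu, Minimal element theorems revisited,
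arXiv: 1805.12193.

\item{[7]} L. Harrington, D. Marker, S. Shelah, Borel orderings, Trans. Amer.
Math. Soc., 310 (1988), 293-302.

\item{[8]} O. Kada, T. Suzuki, W. Takahashi, Nonconvex minimization theorems
and fixed point theorems in complete metric spaces, Math. Japon., 44 (1996),
381-391.

\item{[9]} A. S. Kechris, Classical Descriptive Set Theory, Springer, New
York, 1995.

\item{[10]} A. S. Kechris, A. Louveau, A classification of Baire class 1
functions, Trans. Amer. Math. Soc., 318 (1990), 209-236.

\item{[11]} P. Q. Khanh, D. N. Quy, On generalized Ekeland's variational
principle and equivalent formulations for set-valued mappings, J. Glob.
Optim., 49 (2011), 381-396.

\item{[12]} L. J. Lin, W. S. Du, Ekeland's variational principle, minimax
theorems and existence of nonconvex equilibria in complete metric spaces, J.
Math. Anal. Appl., 323 (2006), 360-370.

\item{[13]} J. H. Qiu, A pre-order principle and set-valued Ekeland
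variational principle, arXiv: 1311.4951.

\item{[14]} J. H. Qiu, A revised pre-order principle and set-valued Ekeland
variational principle, arXiv: 1405.1522.

\item{[15]} T. Rader, The existence of a utility function to represent
preferences, Rev. Econ. Stud., 30 (1963), 229-232.

\item{[16]} W. Sierpi\'nski, Sur un probl\`eme de la th\'eorie des relations,
Ann. Scuola Norm. Sup. Pisa, 2 (1933), 285-287.

\item{[17]} S. Todor\v{c}evi\'c, Trees and linearly ordered sets, in:
Handbook of Set-Theoretic Topology, North-Holland, Amsterdam, 1984, 235-293.

\item{[18]} M. Turinici, Almost metric versions of Zhong's variational
principle, Mat. Vesnik, 65 (2013), 519-532.

\end{description}
\end{document}
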